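# Learning Markov Decision Processes without Overlap or Unconfoundedness via Tensor Rigidity

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning usually needs a behavior policy that tries the relevant actions in every state and uses no information missing from the log. We show that a low Tucker rank of the transition tensor can replace both conditions. Let $r,l,m$ be the ranks of the state, action and next-state modes, and suppose each action is logged in states whose unknown embeddings span $\mathbb R^r$. The behavior policy may be unknown, deterministic, and driven by a hidden state.

For a generic tensor with sufficiently many actions, the outcome law of every policy is identified when $r(m-r)>l$. When $r(m-r)<l$, identification fails even with a fully observed state. For $m=rl$ we give an exact criterion, which always holds on a connected action space, and a polynomial-time estimator that uses no importance weights. In a well-conditioned finite MDP, it finds an $\varepsilon$-optimal policy for horizon $H$ from $\tilde O(t_{mix}H^4(|\mathcal S|+|\mathcal A|)/\varepsilon^2)$ steps of a single deterministic policy.

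## 1 Introduction

A representation of states and actions is most useful when it predicts what an action would do in a state where it was never tried. Ni et al. (2021) proposed to learn such representations from a Tucker decomposition of the transition kernel. Their estimator first undoes the behavior policy by importance sampling. It needs a known policy, a fully observed state and bounded importance weights. Every action must therefore already have a chance of being taken in every state.

Logged data often violate these conditions. A deployed controller may be deterministic, so there is no *overlap*. An operator may react to information that was not recorded, so there is *confounding*. Low matrix rank does not repair even the first problem. A deterministic policy reveals one entry in each row of a state-by-action matrix, and one entry does not determine a row when the rank exceeds one.

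This paper shows that the third mode of the tensor can resolve both problems, and determines how large that mode must be.

### 1.1 Our Approach

The next-state distributions observed under an action $a$ span a subspace $L_a$, which is a linear image of the state embedding space. The data reveal each $L_a$. They do not directly reveal which point of $L_a$ and which point of $L_b$ belong to the same state. We show that a low action rank leaves only one possible matching.

The smallest case is classical geometry. Take $r=l=2$, $m=4$ and three distinct action embeddings. The observed distributions lie on three skew lines in a three-dimensional affine space. Through the point of a given state passes exactly one line that meets the other two. The two intersection points are that state's transitions under the untried actions.

**Contributions** of this paper are:

- An exact criterion for identification when $m=rl$, allowing hidden states and deterministic behavior (Theorem 1).
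- A spectral estimator with finite-sample guarantees for policy evaluation and control (Theorems 2 and 3, Corollary 1).
- The generic identification threshold for all ranks, apart from the equality case $r(m-r)=l$ (Theorem 4).

### 1.2 Related Literature

The low-rank guarantees of Ni et al. (2021), and the offline guarantees of Uehara et al. (2021), require overlap. Sam et al. (2022) use a generative model. The closest result without overlap is that of Xi et al. (2023). Even with infinite data, their error bound has a discrepancy term that vanishes only when the target policy stays within the support of the log. Agarwal et al. (2020) complete a tensor of potential outcomes, using a period in which all units receive a common treatment. Agarwal et al. (2021) use low-rank tensors to build simulators from offline data.

Proximal methods handle hidden states through proxies and completeness conditions (Miao et al., 2018; Tennenholtz et al., 2020; Nair and Jiang, 2021; Bennett and Kallus, 2021). They do not cover a deterministic policy in a fully observed MDP. Zhou et al. (2020) use several outcomes to remove confounding, and also face the problem of matching latent classes across treatments. They solve it by an ordering assumption, under a rank condition that implies overlap. Schur (2026) identifies unrecorded actions from several demonstrators, whereas we study untried actions under one.

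Several tools come from elsewhere. Polynomial structure is used to identify latent variables by Ahuja et al. (2023). Our multi-step formula uses observable operators as in Hsu et al. (2012). The degree comparison in Theorem 4 follows the Noether–Fano method (Kollár et al., 2004). Lemma 6 is a version of the log canonical threshold bound for determinantal ideals (Docampo, 2013), proved directly for stochastic kernels.

### 1.3 Markov Decision Process with Hidden State

A *system* has a hidden state space $\mathcal X$, an observation map $o:\mathcal X\to\mathcal S$, an action space $\mathcal A$, a kernel $p(dx'|x,a)$ and a behavior policy $\bar\pi(da|x)$. All spaces are Polish. The system is *fully observed* if $o$ is the identity.

The behavior process is stationary with $x_t\sim\xi$. The log contains only $s_t=o(x_t)$ and $a_t$. The law $\eta$ of $a_t$ has full support. For finite $\mathcal A$, this says that each action is used somewhere.

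A target policy $\pi$ chooses actions from the observed history. Write $P^\pi$ for the resulting law of $(s_1,a_1,\dots,s_H,a_H)$ when $x_1\sim\xi$. For rewards $R_t(s,a)\in[0,1]$, write $V^\pi$ for the expected total reward.

A *window* is a tuple $(s,a,s',s'')=(s_t,a_t,s_{t+1},s_{t+2})$. We state bounds for $n$ independent windows, with empirical mean $\mathbb E_n$. If the hidden behavior chain has mixing time $t_{mix}$, then $n$ windows separated by $t_{mix}\lceil\log_2(n/\delta)\rceil$ steps are within $\delta$ of independent in total variation. The bounds therefore apply to a single trajectory.

### 1.4 Notation

We write $\otimes$ for the Kronecker product, $e_i$ for coordinate vectors, and $\|\cdot\|$ for the Euclidean or spectral norm. Unmarked expectations and $L^2$ distances refer to the behavior process. The *leverage* $L_\psi$ of a feature map is the supremum of $\psi^\top(\mathbb E\psi\psi^\top)^{+}\psi$. For indicator features it is the reciprocal of the smallest positive frequency.

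## 2 A Tensor View of Untried Actions

**Assumption 1.** There are finite signed measures $q_{ij}$ such that
$$p(dx'|x,a)=\sum_{i=1}^r\sum_{j=1}^l f_i(x)\,g_j(a)\,q_{ij}(dx').$$
The maps $f$ and $g$ are bounded, each has linearly independent coordinates, and $g$ is continuous.

None of these objects is known. Let $\bar q_{ij}$ be the image of $q_{ij}$ under $o$, and let $m\le rl$ be the dimension of their span. In the fully observed case, this is the low-Tucker-rank model of Ni et al. (2021). We take $r,l\ge2$ for the true system.

Since $p$ has mass one, constants lie in the spans of both $f$ and $g$. We choose bases with $f_1=g_1=1$. Independence of the products $f_ig_j$ then shows that $q_{11}$ has mass one and every other $q_{ij}$ has mass zero.

Define
$$\bar f(s,a)=\mathbb E[f(x_t)\mid s_t=s,a_t=a],\qquad h=\bar f\otimes g .$$
The law of $s'$ given $(s,a)$ is $\sum_{ij}\bar f_i(s,a)g_j(a)\bar q_{ij}$. Confounding appears as the dependence of $\bar f$ on $a$.

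**Assumption 2.** The matrix $\Sigma(a)=\mathbb E[\bar f\bar f^\top\mid a]$ is nonsingular for $\eta$-almost every $a$.

In a finite fully observed MDP, this asks that each action be used in $r$ states with independent embeddings. No state needs to see two actions. For every square-integrable $k:\mathcal A\to\mathbb R^r$,
$$\mathbb E\big(\bar f^\top k(a)\big)^2=\mathbb E\big[k(a)^\top\Sigma(a)k(a)\big].\tag{1}$$
In particular $\mathbb Ehh^\top$ is nonsingular. This is the coverage one would ask for if the embeddings were known.

**Definition 1.** A system is *identified* if every competitor with the same law of the log has the same $P^\pi$, for all $\pi$ and $H$. A competitor is any system satisfying Assumption 1 with ranks $r'\le r$ and $l'\le l$. Its hidden space and behavior policy are arbitrary, and it need not satisfy Assumption 2.

**Advantage of separate embeddings.** Suppose only the joint rank $m$ were restricted, as in a low-rank MDP. For a fully observed system with deterministic $\bar\pi$, the kernel $p'(\cdot|s,a)=p(\cdot|s,\bar\pi(s))$ has rank at most $m$ and produces the same log. Under $p'$, actions have no effect. A joint low-rank assumption thus cannot even detect that actions matter.

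## 3 State and Action Embedding Learning without Importance Sampling

Throughout this section $m=rl$. This is the generic case when states and actions are compressed and the observation space is large.

### 3.1 Separating the Two Embeddings

Let $\mathcal H$ be the space of functions $\mathbb E[\theta(s')\mid s,a]$, for bounded real $\theta$. The log determines $\mathcal H$. We want to recover $\mathcal U=\operatorname{span}\{\bar f_i\}$ and $\mathcal V=\operatorname{span}\{g_j\}$.

Call $g$ *decomposable* if $\mathcal A$ splits into nonempty sets $\mathcal A_1,\mathcal A_2$ with $\operatorname{span}g(\mathcal A_1)\cap\operatorname{span}g(\mathcal A_2)=\{0\}$.

**Lemma 1 (Separation).** Under Assumptions 1–2, the products $\bar f_ig_j$ form a basis of $\mathcal H$, and
$$\mathcal V=\{u\in\mathcal H: u\text{ depends only on }a\}.$$
If $g$ is indecomposable, then
$$\mathcal U=\{u\in\mathcal H: u\mathcal V\subseteq\mathcal H\}.$$

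Both conditions are linear in $u$. To quantify the second, normalize $\mathbb Egg^\top=I$ and set
$$\gamma=\min_v\ \sum_{j=1}^l\operatorname{dist}^2(vg_j,\mathcal V),$$
where $v$ ranges over members of $\mathcal V$ with mean zero and variance one.

**Lemma 2 (Indecomposability).** The following are equivalent:

1. $g$ is indecomposable.
2. Only constant $v\in\mathcal V$ satisfy $v\mathcal V\subseteq\mathcal V$.
3. $\gamma>0$.

They hold if $\mathcal A$ is connected. They also hold if there are $l+1$ actions, any $l$ of which have independent embeddings. Moreover, with $v$ ranging as above,
$$\gamma\ge\min_v\min_{c_1,\dots,c_l}\mathbb E\min_k\,(v(a)-c_k)^2 .$$

Thus $\gamma$ is large whenever no projection of the action embedding is well approximated by $l$ clusters.

**Theorem 1 (Identification).** Let Assumptions 1–2 hold with $m=rl$. If $g$ is indecomposable, the system is identified. Conversely, a finite fully observed system with positive kernel, deterministic behavior policy and decomposable $g$ is not identified.

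### 3.2 Estimation of the Intervention Operator

Normalize also $\mathbb E\bar f\bar f^\top=I$, keeping $f_1=g_1=1$. We now use a quantitative form of the assumptions.

**Assumption 3.** We have $\|f\|^2,\|g\|^2\le K$, $\Sigma(a)\succeq\lambda I$ almost surely with $\lambda>0$, and $\gamma>0$. The coordinates of $g$ lie in the span of known features $\psi(a)\in\mathbb R^{d_A}$, with $\mathbb E\psi\psi^\top$ nonsingular.

For finite $\mathcal A$, indicator features always qualify. Put $N_A=L_\psi$ for indicator features and $N_A=L_\psi^2$ otherwise.

The estimator takes two inputs, constructed from separate data in Proposition 1.

- A *probe* is a map $\theta:\mathcal S\to\mathbb R^m$ with $\|\theta\|\le\rho$. The matrix $W$ with columns $\int\theta\,d\bar q_{ij}$ must have smallest singular value at least $\sigma>0$.
- A *pilot* is an approximation $\hat y(s,a)$ of $y(s,a)=\mathbb E[\theta(s')\mid s,a]=Wh$, with $\|\hat y\|\le\rho$.

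The object to estimate is
$$T(a)=W\big(I_r\otimes g(a)e_1^\top\big)W^{-1}.$$
It maps $W(f(x)\otimes g(a_0))$ to $W(f(x)\otimes g(a))$ for every $x$ and $a_0$. It replaces the logged action while keeping the hidden state.

For $y,v\in\mathbb R^m$, define a linear map on $\mathbb R^m\times\mathbb R^{m\times m}$ by
$$D(y,v):(w,X)\mapsto(w^\top y)v-Xy .$$

**Algorithm 1: Learning the Effects of Untried Actions**

1. Put $Y=\theta(s')$. Let $\hat c(a)$ be the least-squares fit of $Y$ on $\psi(a)$.
2. Form $\hat\Omega_1=\mathbb E_n[\hat y\,(Y-\hat c(a))^\top]$. Let $\hat P$ project onto its bottom $l$ right singular vectors. Put $\hat v(a)=\hat P\hat c(a)$.
3. Form $\hat\Omega_2=\mathbb E_n[D(\hat y,\hat v(a))^\top D(Y,\hat v(a))]$. Let $(\hat w_i,\hat X_i)$, $i\le r$, be its bottom $r$ right singular vectors.
4. Set
$$\hat T(a)=\Big(\sum_i\hat X_i^\top\hat X_i\Big)^{-1}\sum_i\hat X_i^\top\hat v(a)\hat w_i^\top .$$

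Below, $C$ denotes a sufficiently large fixed polynomial in $r,l,K,\lambda^{-1},\gamma^{-1},\rho,\sigma^{-1}$, which may change between occurrences. Put $\iota=\log(2d_A/\delta)$.

**Theorem 2 (Intervention operator error).** Let Assumptions 1–3 hold with $m=rl$. Suppose $\mathbb E\|\hat y-y\|^2\le1/C$ and $n\ge CN_A\iota$. With probability at least $1-\delta$,
$$\sup_a\|\hat T(a)-T(a)\|\le C\sqrt{N_A\iota/n}.$$

The pilot needs only constant accuracy. It serves as an instrument, so its error creates no bias. Any regression method may supply it.

**Proposition 1 (Probe and pilot).** Let Assumptions 1–3 hold with $m=rl$. Let $\phi(s)$ and $\chi(s,a)$ be feature maps of total dimension $d$, with the coordinates of $h$ in the span of $\chi$. Suppose the $m$-th uncentered canonical correlation of $\chi(s,a)$ and $\phi(s')$ is at least $\sigma_0>0$.

Given bounds on these constants, $C(L_\phi+L_\chi)\log(2d/\delta)$ windows suffice to compute, in polynomial time and with probability at least $1-\delta$, a probe and pilot as required by Theorem 2. Here $\rho$ and $\sigma^{-1}$ are polynomial in $m,K,\lambda^{-1},\sigma_0^{-1}$.

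### 3.3 Policy Evaluation and Control

For $E\subseteq\mathcal S$, define
$$\hat\Gamma=\mathbb E_n[Y\hat y^\top],\qquad \hat b(E)=\mathbb E_n[1_E(s)Y],$$
$$\hat O(E)=\mathbb E_n[1_E(s')\theta(s'')\hat y^\top]\hat\Gamma^{-1},\qquad \hat\omega^\top=\mathbb E_n[\hat y^\top]\hat\Gamma^{-1}.$$
We estimate $P^\pi$ by the signed measure
$$\hat P^\pi=\hat\omega^\top\hat T(a_H)\hat O(ds_H)\cdots\hat T(a_2)\hat O(ds_2)\,\hat T(a_1)\hat b(ds_1)\prod_{t=1}^H\pi(da_t\mid s_1,a_1,\dots,s_t).\tag{2}$$
Let $\hat V^\pi$ be the sum over $t$ of the integral of $R_t$ against (2) at horizon $t$.

**Theorem 3 (Policy evaluation error).** Under the conditions of Theorem 2, each bound below holds with probability at least $1-\delta$, provided its right side is at most one.

(a) Let $\mathcal S$ be arbitrary. For fixed rewards and a finite class $\Pi$ of policies of the form $\pi_t(da|s_t)$,
$$\max_{\pi\in\Pi}|\hat V^\pi-V^\pi|\le CH^2\sqrt{\frac{N_A\iota+\log(H|\Pi|)}{n}}.$$

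(b) If $\mathcal S$ is finite, then over all history-dependent policies,
$$\sup_\pi\|\hat P^\pi-P^\pi\|_1\le CH\sqrt{\frac{|\mathcal S|+N_A\iota}{n}}.$$

**Corollary 1 (Control).** Consider a finite fully observed MDP satisfying the conditions of Proposition 1 with indicator features. Let $\nu_{\min}$ be the smallest positive frequency of a state-action pair, and $\eta_{\min}$ the smallest action frequency. For $\varepsilon\le1$, an $\varepsilon$-optimal policy for any rewards can be computed in polynomial time, with high probability, from
$$\tilde O\Big(\frac{C}{\nu_{\min}}+\frac{CH^4(|\mathcal S|+\eta_{\min}^{-1})}{\varepsilon^2}\Big)$$
windows.

For a deterministic policy with balanced state and action frequencies, this is $\tilde O(CH^4(|\mathcal S|+|\mathcal A|)/\varepsilon^2)$. The optimal policy may disagree with the logged one in every state. Appendix A gives arbitrarily large examples in which $C$ is an absolute constant.

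## 4 The Rank Threshold for Identification

We now ask how far $m$ can fall below $rl$.

### 4.1 Generic Transition Tensors

Let $\mathcal A$ be finite. Choose a basis of $\mathcal L=\operatorname{span}\{\bar q_{ij}\}$ whose first member has mass one and whose other members have mass zero. In this basis, the law of $s'$ given $(x,a)$ is $M(g(a))f(x)$, where
$$M(z)=\sum_{j=1}^lz_jM_j=\begin{pmatrix}z_1e_1^\top\\ \tilde M(z)\end{pmatrix}\in\mathbb R^{m\times r}.\tag{3}$$

The *parameter* of the system consists of $\tilde M$ and the last $l-1$ coordinates of each $g(a)$. It lies in $\mathbb R^{(m-1)rl+(l-1)|\mathcal A|}$. Positivity does not restrict this parameter. On a large finite state space, take the first basis measure uniform and the others small.

### 4.2 Theoretical Guarantee

**Theorem 4 (Identification threshold).** Let $r,l\ge2$, $2\le m\le rl$ and $|\mathcal A|>(m-1)rl$. There is a Lebesgue-null set of parameters outside which every system satisfying Assumptions 1–2 has the following properties.

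(a) If $r(m-r)>l$, the system is identified.

(b) Suppose $r(m-r)<l$. If the system is finite and fully observed, with a positive kernel of Tucker rank exactly $(r,l,m)$ and a deterministic behavior policy, it is not identified.

Genericity concerns only the core tensor and the action embeddings. Subject to Assumption 2, the state embeddings, hidden dynamics and behavior policy are arbitrary. Competitors need not be generic.

**Remark 1.** The number $r(m-r)$ is the dimension of the Grassmannian containing the subspaces $L_a$. If $l<r$, then $m=r+1$ already suffices. If $m\le r$, identification fails.

**Remark 2.** We do not settle the case $r(m-r)=l$. For $m<rl$ we prove identification but give no efficient estimator. All results assume exact low rank with $r$ and $l$ given.

# Appendix

## A. Examples

**Example 1 (Soft aggregation).** Let states and actions have membership probabilities in $r$ and $l$ latent classes. Let each pair of classes have its own distribution of the next observation. Then $m=rl$ when these distributions are linearly independent. If every action belongs to a single class, $g$ is decomposable. Adding one action with positive membership in all classes makes $g$ indecomposable.

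**Example 2 (Constants independent of size).** Let $\mathcal S=\mathcal A\times\{\pm1\}^3$, write $s=(\alpha,u)$, and let $\bar\pi(s)=\alpha$. Let $c:\mathcal A\to\{-1,0,1\}$ have level sets of equal size. Let $\eta$ be within a factor two of uniform and give each level set mass $1/3$. Put
$$p(\alpha',u'|\alpha,u,a)=\frac{\eta(\alpha')}{8}\Big(1+\frac{u_1u_1'+c(a)u_2'+u_1c(a)u_3'}{4}\Big).$$
The stationary law is $\eta$ times the uniform law. With $f=(1,u_1)$ and $g=(1,\sqrt{3/2}\,c)$, we have
$$r=l=2,\quad m=4,\quad\lambda=1,\quad K=\tfrac52,\quad\gamma=\tfrac12,\quad\sigma_0=24^{-1/2},\quad t_{mix}\le5 .$$
A window carries no information about $\eta$ beyond three independent draws. The classical $\ell_1$ lower bound for learning a distribution therefore shows that the term $\sqrt{|\mathcal S|/n}$ in Theorem 3(b) is necessary.

## B. Technical Lemmas

We use two standard inequalities for independent identically distributed variables. Each holds with probability at least $1-\delta$, and $c_0$ is an absolute constant.

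- *Vector Hoeffding.* If a vector $Z$ satisfies $\|Z\|\le B$, then $\|\mathbb E_nZ-\mathbb EZ\|\le c_0B\sqrt{\log(2/\delta)/n}$.
- *Matrix Bernstein* (Tropp, 2012). Let $Z$ be $d_1\times d_2$, with $\|Z\|$, $\|\mathbb EZZ^\top\|$ and $\|\mathbb EZ^\top Z\|$ at most $L$. Put $\ell=\log((d_1+d_2)/\delta)$. If $n\ge L\ell$, then $\|\mathbb E_nZ-\mathbb EZ\|\le c_0\sqrt{L\ell/n}$.

**Lemma 3.** Let two systems satisfying Assumption 1 have the same log law and the same $g$, with $\mathbb Ehh^\top$ nonsingular in the first. Suppose one bounded function $F$ satisfies $\mathbb E[F(a_t,s_{t+1})\mid x_t,a_t]=f(x_t)$ in both, each with its own $f$. Then they have the same laws $P^\pi$.

**Lemma 4.** Let a square matrix $\Omega$ vanish on a $k$-dimensional space with orthogonal projector $P$. Suppose $\|\Omega x\|\ge\beta\|x\|$ on the orthogonal complement. The projector $\hat P$ onto the bottom $k$ right singular vectors of $\hat\Omega$ satisfies $\|\hat P-P\|\le2\|\hat\Omega-\Omega\|/\beta$.

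**Lemma 5.** Let $\psi\in\mathbb R^d$ satisfy $\mathbb E\psi\psi^\top=I$ and $\|\psi\|^2\le L$. Let $\|Y\|\le\rho$ and $\epsilon=\sqrt{L\log(2d/\delta)/n}$. If $\epsilon$ is below an absolute constant, then with probability at least $1-\delta$, we have $\|\mathbb E_n\psi\psi^\top-I\|=O(\epsilon)$. On the same event, $\mathbb E_nY\psi^\top$ and the least-squares coefficient matrix are within $O(\rho\epsilon)$ of $\mathbb EY\psi^\top$ in Frobenius norm.

For the last lemma we work over $\mathbb C$. Call a linear matrix-valued map $X(z)$ *transversal* if, for every $z\ne0$, the linear forms
$$z'\mapsto\mu_j^\top X(z')u_i$$
are independent, where $(\mu_j)$ and $(u_i)$ are bases of the left and right kernels of $X(z)$.

Let $N(z)$ be $\tilde M(z)$ without its first column. Call $M$ in (3) *regular* if $N$ is transversal, the restriction of $\tilde M$ to $\{z_1=0\}$ is transversal, and $\tilde M(z)$ has rank $r$ for some $z$.

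**Lemma 6.** Let $m>r$. The nonregular $M$ lie in a proper algebraic subset.

Suppose $M$ is regular. Let $z:\mathbb C^l\to\mathbb C^l$ be a polynomial map whose coordinates have no common factor, with Jacobian determinant $J\not\equiv0$. Let $\Delta$ be the greatest common divisor of the maximal minors of $M(z(t))$. Then $\Delta^{m-r}$ divides $J$.

## C. Proofs

**Proof of Lemma 1.** The $\bar q_{ij}$ are independent, so their integrals against a bounded function can be prescribed freely. Thus $\mathcal H=\{\bar f^\top Bg:B\in\mathbb R^{r\times l}\}$. By (1), $\bar f^\top k(a)=0$ almost surely implies $k=0$ almost surely. Taking $k=Bg$ proves the basis claim.

If $\bar f^\top Bg=c(a)$, then $Bg=c(a)e_1$, so $c\in\mathcal V$.

If $(\bar f^\top Bg)g_j=\bar f^\top B_jg$ for every $j$, then $(Bg)g_j=B_jg$. Each coordinate of $Bg$ therefore multiplies $\mathcal V$ into itself. By Lemma 2 it is constant, so $\bar f^\top Bg\in\mathcal U$.

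The reverse inclusions follow from $\bar f_1=g_1=1$. ∎

**Proof of Lemma 2.** By continuity and full support, almost-sure identities between the functions considered here hold everywhere. Conditions 2 and 3 are then equivalent by compactness of the unit sphere.

If $g$ is decomposable, then $1_{\mathcal A_1}g=Qg$ for a linear projection $Q$. Hence $1_{\mathcal A_1}=e_1^\top Qg$ is a nonconstant member of $\mathcal V$ that multiplies $\mathcal V$ into itself. It is continuous, so $\mathcal A$ is disconnected.

Conversely, $v\mathcal V\subseteq\mathcal V$ means $vg=Qg$ for some matrix $Q$. Each $g(a)$ is then an eigenvector with eigenvalue $v(a)$. If $v$ is nonconstant, one level set and its complement decompose $g$. If there are $l+1$ eigenvectors with any $l$ independent, then $Q$ is scalar and $v$ is constant.

Finally, fix $v$. The sum defining $\gamma$ is unchanged by rotating $g$. Rotate so that $\mathbb E[vgg^\top]=\operatorname{diag}(c_k)$. The projection of $vg_k$ onto $\mathcal V$ is then $c_kg_k$, so the sum equals
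$$\sum_k\mathbb E(v-c_k)^2g_k^2\ \ge\ \mathbb E\big[\|g\|^2\min_k(v-c_k)^2\big].$$
The bound follows from $\|g\|\ge1$. ∎

**Proof of Lemma 3.** Put $b_0(E)=\int_{o^{-1}(E)}f\,d\xi$. Let $B(E)$ be the $r\times rl$ matrix with columns $\int_{o^{-1}(E)}f\,dq_{ij}$. Integrating out the hidden states in order gives
$$P^\pi=e_1^\top B(ds_H)(I\otimes g(a_{H-1}))\cdots B(ds_2)(I\otimes g(a_1))\,b_0(ds_1)\prod_t\pi(da_t\mid s_1,a_1,\dots,s_t).\tag{4}$$

The property of $F$ gives
$$\bar f=\mathbb E[F(a_1,s_2)\mid s_1,a_1],\qquad b_0(E)=\mathbb E[1_E(s_1)F(a_1,s_2)],$$
$$B(E)\,h(s_1,a_1)=\mathbb E[1_E(s_2)F(a_2,s_3)\mid s_1,a_1].$$
The right sides depend only on the log. The two systems therefore share $h$ and $b_0$. They share $B$ because $\mathbb Ehh^\top$ is nonsingular. Apply (4). ∎

**Proof of Lemma 4.** Put $\epsilon=\|\hat\Omega-\Omega\|$. By the min-max principle, the bottom $k$ singular values of $\hat\Omega$ are at most $\epsilon$. A unit vector $x$ in the range of $\hat P$ thus has $\beta\|(I-P)x\|\le\|\Omega x\|\le2\epsilon$. For projectors of equal rank, $\|\hat P-P\|=\|(I-P)\hat P\|$. ∎

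**Proof of Lemma 5.** Apply matrix Bernstein to $\psi\psi^\top$. Apply vector Hoeffding to $Y\psi^\top$, whose Frobenius norm is at most $\rho\sqrt L$. The coefficient matrix is $(\mathbb E_nY\psi^\top)(\mathbb E_n\psi\psi^\top)^{-1}$, and $\|\mathbb EY\psi^\top\|_F\le\rho$ by Bessel's inequality. The claim follows. ∎

**Proof of Lemma 6.**

*Step 1: genericity.* The evaluation map $(X,z)\mapsto X(z)$ is a submersion on $z\ne0$. By the parametric transversality theorem, almost every $X$ is transverse there to each manifold of matrices of fixed rank. The conormal space of that manifold has basis $Z\mapsto\mu_j^\top Zu_i$. Hence this is exactly our definition of transversal.

The exceptional set is constructible and null, so it lies in a proper algebraic subset. Apply this to $N$ and to the restriction of $\tilde M$. The rank condition is generic because $m-1\ge r$.

*Step 2: derivations.* Fix an irreducible factor $\tau$ of $\Delta$, with multiplicity $\nu\ge1$. Let $\mathsf R$ be the ring of rational functions whose denominators are not divisible by $\tau$. It is a discrete valuation ring. Write $\operatorname{ord}$ for the order in $\tau$.

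Relabel the variables $t$ so that $\partial_1\tau\ne0$. This derivative is a unit of $\mathsf R$. The derivations
$$\delta_1=\tau\partial_1,\qquad\delta_k=\partial_k-\frac{\partial_k\tau}{\partial_1\tau}\partial_1\quad(2\le k\le l)$$
preserve $\mathsf R$ and each ideal $(\tau^j)$. The matrix $\mathcal J$ with columns $\delta_kz$ has determinant $\tau J$.

*Step 3: divisible rows.* Let $X$ be $N$ or $\tilde M$, of size $p_1\times p_2$. Since $J\not\equiv0$, the map $z$ is dominant, so $X(z(t))$ has full column rank over $\mathbb C(t)$. Take its Smith form over $\mathsf R$. This gives bases $(\mu_j)$ and $(u_i)$, and exponents $\nu_1\le\dots\le\nu_{p_2}$, with
$$\mu_j^\top X(z)u_i=\tau^{\nu_i}1_{i=j}.$$

For $j\ge i$, both $X(z)u_i$ and $\mu_j^\top X(z)$ are divisible by $\tau^{\nu_i}$. Apply $\delta_k$ to the display and use linearity of $X$. We obtain
$$\mu_j^\top X(\delta_kz)u_i\equiv0\pmod{\tau^{\nu_i}}\qquad\text{for all }k\text{ and all }j\ge i.\tag{5}$$

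Keep the forms $\mu_j^\top X(\cdot)u_i$ with $\nu_i>0$ and $j\ge i$. Each such $i$ contributes at least $p_1-p_2+1$ forms.

Choose a general point $t^*$ of $\{\tau=0\}$. There both bases remain bases, and $z(t^*)\ne0$ by coprimality. The retained $\mu_j$ and $u_i$ belong to bases of the left and right kernels of $X(z(t^*))$.

*Step 4: two cases.* Suppose $\tau\nmid z_1$, and take $X=N$. Row operations turn $M(z)$ into $\operatorname{diag}(1,N(z))$, so $\sum_i\nu_i=\nu$. By transversality the retained forms are independent at $t^*$. Complete them to a matrix invertible over $\mathsf R$, and multiply $\mathcal J$ on the left by it. Taking determinants and using (5),
$$1+\operatorname{ord}J\ge(m-r+1)\nu\ge(m-r)\nu+1.$$

Suppose instead $\tau\mid z_1$, and take $X=\tilde M$. Its maximal minors are among those of $M$, so $\sum_i\nu_i\ge\nu$. The retained forms are independent at $t^*$ even on the hyperplane $\{z_1=0\}$. We may therefore add the coordinate form $z_1$ and keep independence. Its row $(\delta_kz_1)_k$ is divisible by $\tau$. The same determinant argument gives
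$$1+\operatorname{ord}J\ge(m-r)\nu+1.$$

In both cases $\tau^{(m-r)\nu}$ divides $J$. ∎

**Proof of Theorem 1.** Use primes for a competitor. The space $\mathcal H$ has dimension $rl$ and lies in the span of the $r'l'$ products $\bar f_i'g_j'$. Hence $r'=r$, $l'=l$, and these products also form a basis of $\mathcal H$.

Each $g_j'$ lies in $\mathcal H$ and depends only on $a$. By Lemma 1, the $g'_j$ span $\mathcal V$. Each $\bar f_i'$ then satisfies $\bar f_i'\mathcal V\subseteq\mathcal H$, so the $\bar f'_i$ span $\mathcal U$.

After changing bases, $\bar f'=\bar f$ almost surely, and $g'=g$ everywhere by continuity. Comparing the conditional laws of $s'$ gives $\bar q_{ij}'=\bar q_{ij}$. Choose a bounded $\theta$ with invertible $W$. The function $F=(I\otimes e_1^\top)W^{-1}\theta(s')$ satisfies the hypothesis of Lemma 3 in both systems. This proves identification.

For the converse, let $\mathcal A_1,\mathcal A_2$ decompose $g$. In the notation (3), put $Q=I+\epsilon e_2e_1^\top$. Replace $M(g(a))$ by $M(g(a))Q$ for $a\in\mathcal A_1$. Replace $f(s)$ by $Q^{-1}f(s)$ when $\bar\pi(s)\in\mathcal A_1$.

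The state rank remains at most $r$. The action rank remains at most $l$, because $1_{\mathcal A_1}\mathcal V\subseteq\mathcal V$. The new kernel has mass one, is positive for small $\epsilon$, and agrees with $p$ on every logged pair. For $\bar\pi(s)\in\mathcal A_2$ and $a\in\mathcal A_1$, it differs from $p$ by $\epsilon M(g(a))e_2\ne0$. Since $\xi(s)>0$, some $P^\pi$ differs. ∎

**Proof of Theorem 2.** We have $\lambda I\preceq\mathbb Ehh^\top\preceq KI$. Hence $\|W\|\le\rho/\sqrt\lambda$ and $\mathbb Eyy^\top\succeq\lambda\sigma^2I$. For $w\in\mathbb R^m$, write $w^\top y=\bar f^\top Bg$, where $B$ is $W^\top w$ reshaped as an $r\times l$ matrix.

*Step 1: the first kernel.* Let $c(a)$ be the $L^2$ projection of $y$ onto the span of $\psi$. Put
$$\Omega_1^\circ=\mathbb E[y(y-c)^\top]=\mathbb E[(y-c)(y-c)^\top],\qquad\Omega_1=\mathbb E[\hat y(Y-c)^\top]=\mathbb E[\hat y(y-c)^\top].$$
Both vanish on the $l$-dimensional space $\mathcal K_1=W^{-\top}(e_1\otimes\mathbb R^l)$.

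Let $B_-$ be $B$ without its first row. By (1),
$$w^\top\Omega_1^\circ w\ge\lambda\,\mathbb E\|Bg-(w^\top c)e_1\|^2\ge\lambda\|B_-\|_F^2\ge\lambda\sigma^2\operatorname{dist}^2(w,\mathcal K_1).$$
Also $\|\Omega_1-\Omega_1^\circ\|\le\rho(\mathbb E\|\hat y-y\|^2)^{1/2}$. The pilot condition thus gives $\|\Omega_1w\|\ge\|w\|/C$ on $\mathcal K_1^\perp$.

*Step 2: the action embedding.* Let $P$ project onto $\mathcal K_1$. Then $PW=G(e_1^\top\otimes I_l)$ for an $m\times l$ matrix $G$. Since $GG^\top=PWW^\top P$, its singular values lie in $[\sigma,\|W\|]$. Put
$$v(a)=Pc(a)=Gg(a).$$

Least squares is invariant under whitening $\psi$. Apply Lemma 5 to the responses $Y$ and $\hat y$, and vector Hoeffding to $\hat yY^\top$. This gives $\|\hat\Omega_1-\Omega_1\|\le C\sqrt{L_\psi\iota/n}$. Lemma 4 gives the same bound for $\|\hat P-P\|$.

For general features, Lemma 5 yields $\sup\|\hat c-c\|\le CL_\psi\sqrt{\iota/n}$, and $\sup\|c\|\le\rho\sqrt{L_\psi}$.

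For indicator features, $\sup\|c\|\le\rho$. Each action occurs at least $n\eta(a)/2$ times on the event of Lemma 5. Vector Hoeffding, conditional on the actions, then gives $\sup\|\hat c-c\|\le C\sqrt{L_\psi\iota/n}$.

In either case, $\hat v-v=\hat P(\hat c-c)+(\hat P-P)c$ satisfies
$$\sup_a\|\hat v(a)-v(a)\|\le C\sqrt{N_A\iota/n}.\tag{6}$$

*Step 3: the second kernel.* For $u\in\mathbb R^r$, put
$$w_u=W^{-\top}(u\otimes e_1),\qquad X_u=(u^\top\otimes G)W^{-1}.$$
These pairs form an $r$-dimensional space $\mathcal K_2$, on which $D(y,v)$ vanishes.

Take any $(w,X)$, and let $\epsilon^2=\mathbb E\|(w^\top y)v-Xy\|^2$. Multiply the residual by $G^+$. Its $j$-th coordinate becomes $\bar f^\top((Bg)g_j-B_jg)$ for some matrix $B_j$. By (1) and the definition of $\gamma$,
$$\frac{\epsilon^2}{\sigma^2}\ge\lambda\sum_{i,j}\operatorname{dist}^2\big((Bg)_ig_j,\mathcal V\big)\ge\lambda\gamma\sum_i\operatorname{Var}\big((Bg)_i\big)=\lambda\gamma\|B-ue_1^\top\|_F^2,$$
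where $u=Be_1$. Thus $\|w-w_u\|\le C\epsilon$.

Subtracting the zero residual of $(w_u,X_u)$ gives $\mathbb E\|(X-X_u)y\|^2\le C\epsilon^2$. Hence $\|X-X_u\|_F\le C\epsilon$. It follows that $\Omega_2^\circ=\mathbb E[D(y,v)^\top D(y,v)]$ is at least $I/C$ on $\mathcal K_2^\perp$.

The matrix
$$\Omega_2=\mathbb E[D(\hat y,v)^\top D(Y,v)]=\mathbb E[D(\hat y,v)^\top D(y,v)]$$
also vanishes on $\mathcal K_2$. It is within $C(\mathbb E\|\hat y-y\|^2)^{1/2}$ of $\Omega_2^\circ$. For a sufficiently accurate pilot, it satisfies Lemma 4 with $\beta\ge1/C$.

By (6), replacing $\hat v$ by $v$ in $\hat\Omega_2$ costs $C\sqrt{N_A\iota/n}$. The remaining sampling error is at most $C\sqrt{\iota/n}$ by vector Hoeffding. So Algorithm 1 estimates the projector onto $\mathcal K_2$ within $C\sqrt{N_A\iota/n}$.

*Step 4: the operator.* Let $(w_i,X_i)=(w_{u_i},X_{u_i})$ be an orthonormal basis of $\mathcal K_2$, and put $U=\sum_iu_iu_i^\top$. The map $u\mapsto(w_u,X_u)$ has norm at most $C$, so $U\succeq I/C$. Direct multiplication gives
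$$\sum_iX_i^\top X_i=W^{-\top}(U\otimes G^\top G)W^{-1},$$
$$\sum_iX_i^\top v(a)w_i^\top=W^{-\top}\big(U\otimes G^\top G\,g(a)e_1^\top\big)W^{-1}.$$
The first sum is at least $I/C$, and its inverse times the second is $T(a)$. Both sums are linear in the projector onto $\mathcal K_2$, and the second is also linear in $v(a)$. Step 3 and (6) complete the proof. ∎

**Proof of Proposition 1.** Use three independent batches, and work on the ranges of the two feature second moments.

By Lemma 5, the first batch estimates each second moment within a factor two in the semidefinite order. Multiply each feature map by the inverse square root of twice its estimate. The new features have second moments between $I/4$ and $I$. Their squared norms are almost surely at most $L_\chi$ and $L_\phi$. Their cross moment $Z=\mathbb E[\chi(s,a)\phi(s')^\top]$ has $m$-th singular value at least $\sigma_1=\sigma_0/4$.

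By matrix Bernstein, the second batch estimates $Z$ within $\sigma_1/4$. Let $V$ contain the top $m$ right singular vectors of the estimate. Then $\sigma_{\min}(ZV)\ge\sigma_1/2$.

Put $\theta_0=V^\top\phi$, with associated matrix $W_0$. We have $ZV=\mathbb E[\chi h^\top]W_0^\top$ and $\|\mathbb E\chi h^\top\|\le\sqrt K$. Hence $\sigma_{\min}(W_0)\ge\sigma_1/(2\sqrt K)$.

Set $\theta=\theta_01\{\|\theta_0\|\le\rho\}$. Since $\mathbb E\|\theta_0\|^2\le m$ and $\|h\|\le K$,
$$\lambda\|W_0-W\|\le\big\|\mathbb E[(\theta_0-\theta)(s')h^\top]\big\|\le Km/\rho .$$
Taking $\rho=4K^{3/2}m/(\lambda\sigma_1)$ gives a probe with $\sigma=\sigma_1/(4\sqrt K)$.

On the third batch, regress $\theta(s')$ on $\chi$ and project the prediction onto the ball of radius $\rho$. The coordinates of $y=Wh$ lie in the span of $\chi$, and $\|y\|\le\rho$. Lemma 5 gives the required pilot accuracy. ∎

**Proof of Theorem 3.**

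*Step 1: the population formula.* Let $\Gamma,b,O,\omega$ be the population versions of the estimators. The pilot condition makes $\Gamma=\mathbb E[y\hat y^\top]$ close to $\mathbb Eyy^\top$, so $\|\Gamma^{-1}\|\le C$. Vector Hoeffding then shows that $\hat\Gamma^{-1}$ and $\hat\omega$ have errors at most $C\sqrt{\iota/n}$.

Put $y^\circ(x,a)=W(f(x)\otimes g(a))$. Conditioning on the hidden state and action at time $t+1$ gives
$$T(a)\,\mathbb E[1_E(s')\theta(s'')\hat y^\top]=W(I\otimes g(a))B(E)\,\mathbb E[h\hat y^\top]$$
for every fixed $a$, with $B$ as in (4). Since $\Gamma=W\mathbb E[h\hat y^\top]$, we obtain
$$T(a)O(E)\,y^\circ(x,a_0)=\int_{o^{-1}(E)}y^\circ(x',a)\,p(dx'|x,a_0).\tag{7}$$
Similarly, $T(a)b(E)=\int_{o^{-1}(E)}y^\circ(x,a)\,\xi(dx)$ and $\omega^\top y^\circ=1$. The population version of (2) therefore equals $P^\pi$.

*Step 2: a contracting norm.* For $\beta\in\mathbb R^m$, define
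$$|\beta|_*=\inf\Big\{\|\mu\|_1:\ \beta=\int y^\circ\,d\mu\Big\},$$
over signed measures $\mu$ on $\mathcal X\times\mathcal A$. Clearly $\|\beta\|\le\rho|\beta|_*$ and $|\omega^\top\beta|\le|\beta|_*$.

Give $\mu$ the density $y(s,a)^\top(\mathbb Eyy^\top)^{-1}\beta$ with respect to the stationary law of $(x,a)$. This shows $|\beta|_*\le\|\beta\|/(\sigma\sqrt\lambda)$. The two norms thus agree up to a factor $C$.

*Step 3: part (a).* The expected reward at time $t$ is $\omega^\top$ times a product of factors
$$\iint k(s,a)\,T(a)\,\pi_j(da|s)\,O(ds).$$
Here $k=R_t$ for $j=t$ and $k=1$ for $j<t$, and $b$ replaces $O$ when $j=1$. By Step 1, each factor has norm at most one for $|\cdot|_*$.

To bound the error of an estimated factor, first replace $\hat T$ by $T$ using Theorem 2, and $\hat\Gamma$ by $\Gamma$. What remains is an empirical mean of bounded terms. Vector Hoeffding and a union bound over $2H|\Pi|$ factors bound all errors by
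$$\epsilon=C\sqrt{(N_A\iota+\log(H|\Pi|))/n}.$$
Each product therefore has error at most $(1+\epsilon)^{H+1}-1\le2(H+1)\epsilon$. Sum over $t$.

*Step 4: part (b).* For finite $\mathcal S$, Step 1 gives
$$\sum_s\sup_a|T(a)O(s)\beta|_*\le|\beta|_*,\qquad\sum_s\sup_a|T(a)b(s)|_*\le1.$$

Consider
$$\sum_{u\in\mathcal S}\big\|(\mathbb E_n-\mathbb E)[1\{s'=u\}\theta(s'')\hat y^\top]\big\|_F.$$
Its mean is at most $\rho^2\sum_u\sqrt{\Pr(s'=u)/n}\le\rho^2\sqrt{|\mathcal S|/n}$. Changing one window changes it by at most $2\rho^2/n$. By McDiarmid's inequality it is at most $C\sqrt{(|\mathcal S|+\iota)/n}$ with the required probability. The same argument applies to $\hat b$.

Since $\sum_s\|O(s)\|\le C$, Theorem 2 now gives, for all $\beta$,
$$\sum_s\sup_a\big|(\hat T(a)\hat O(s)-T(a)O(s))\beta\big|_*\le\epsilon|\beta|_*,\qquad\epsilon=C\sqrt{(|\mathcal S|+N_A\iota)/n}.$$
The analogous bounds hold for the initial vector and for $\hat\omega$.

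Let $\beta_t$ and $\hat\beta_t$ be the true and estimated vectors in (2) after $t$ steps. Integrate $|\hat\beta_t-\beta_t|_*$ over histories, summing over observations and drawing actions from $\pi$. Call the result $E_t$. The corresponding integral of $|\beta_t|_*$ is at most one. Hence
$$E_1\le\epsilon,\qquad E_t\le(1+\epsilon)E_{t-1}+\epsilon .$$
Applying the final functional gives $\|\hat P^\pi-P^\pi\|_1\le(1+\epsilon)^{H+1}-1\le2(H+1)\epsilon$. The event used does not depend on $\pi$. ∎

**Proof of Corollary 1.** Indicator features have $L_\phi\le L_\chi=1/\nu_{\min}$ and $N_A=1/\eta_{\min}$. Construct the probe and pilot by Proposition 1.

Let $\hat J(s,a,s')$ be the matrix product in (2) at horizon two, with a fixed second action. Apply Theorem 3(b) to the policy that chooses the worst first action at each state:
$$\sum_s\max_a\|\hat J(s,a,\cdot)-\xi(s)p(\cdot|s,a)\|_1\le\epsilon_n:=C\sqrt{(|\mathcal S|+N_A\iota)/n}.$$
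Let $\hat p(\cdot|s,a)$ be the normalized positive part of $\hat J(s,a,\cdot)$, chosen arbitrarily if that part is zero. Normalization at most doubles the error, so
$$\sum_s\xi(s)\max_a\|\hat p(\cdot|s,a)-p(\cdot|s,a)\|_1\le2\epsilon_n.$$

Write $q(u)=(q_{ij}(u))_{ij}$. Then $q(u)=(\mathbb Ehh^\top)^{-1}\mathbb E[h1\{s'=u\}]$. It follows that $p(u|s,a)\le K^2\xi(u)/\lambda$ for all pairs $(s,a)$, including untried ones. Under any policy, every state marginal is therefore at most $C\xi$.

Telescoping the Bellman equations bounds the value difference between $p$ and $\hat p$ by
$$H\sum_t\mathbb E_p^\pi\|\hat p(\cdot|s_t,a_t)-p(\cdot|s_t,a_t)\|_1\le CH^2\epsilon_n$$
for every Markov policy. Value iteration on $\hat p$ thus returns a $2CH^2\epsilon_n$-optimal policy. ∎

**Proof of Theorem 4(a).** The hypothesis implies $m>r$. We extend (3) to $\mathbb C$, and use that real points of a proper complex algebraic subset form a Lebesgue-null set.

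*Step 1: generic cores.* Let $Z$ be the set of $z$ with $z_1=1$ such that $M(z)$ has rank $r$ and
$$\operatorname{col}M(z')\subseteq\operatorname{col}M(z)\ \Longrightarrow\ z'\in\mathbb Cz.\tag{8}$$
These conditions are Zariski open in $(M,z)$. They hold at $z=e_1$ if $M_1=\binom{I_r}{0}$ and $M_j=\binom{0}{E_j}$ for $j\ge2$, with independent $(m-r)\times r$ matrices $E_j$. Such matrices exist because $l-1\le r(m-r)$.

After excluding a null set, we may assume that $M$ is regular and that $Z$ is dense in $\{z_1=1\}$.

*Step 2: generic actions.* For any complex core $M'$ of the form (3), put
$$E(M')=\{z\in Z:\ \operatorname{col}M(z)=\operatorname{col}M'(t)\text{ for some }t\text{ with }t_1=1\}.$$
By Chevalley's theorem these sets form a constructible family.

Consider tuples $(M',(z_a)_{a\in\mathcal A})$ with $\dim E(M')\le l-2$ and every $z_a\in E(M')$. They form a constructible set of dimension at most
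$$(m-1)rl+|\mathcal A|(l-2)<|\mathcal A|(l-1).$$
Its projection to $(z_a)$ lies in a proper algebraic subset. These conditions are jointly constructible in $M$, so Fubini's theorem applies.

After excluding another null set, every $g(a)$ lies in $Z$, and for every $M'$,
$$g(\mathcal A)\subseteq E(M')\ \Longrightarrow\ \dim E(M')=l-1.\tag{9}$$

*Step 3: the competitor's core.* Let $L_a$ be the span of the measures $\Pr(s\in E,\ s'\in\cdot\mid a)$, over $E\subseteq\mathcal S$. The log determines $L_a$. By Assumption 2, $L_a=\operatorname{col}M(g(a))$, which has dimension $r$.

For a competitor, $L_a$ lies in the range of its map $u\mapsto\sum_{ij}u_ig_j'(a)\bar q_{ij}'$. That range has dimension at most $r'\le r$. So $r'=r$ and the range equals $L_a$. Since the vectors $g'(a)$ span $\mathbb R^{l'}$, all $\bar q'_{ij}$ lie in $\mathcal L$.

Padding with zeros if $l'<l$, the competitor therefore has a core $M'$ of the form (3), with $\operatorname{col}M'(g'(a))=L_a$. By (9), $\dim E(M')=l-1$.

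*Step 4: a rational change of variables.* Consider those $t$ with $t_1=1$ for which $\operatorname{col}M'(t)=\operatorname{col}M(z)$ for some $z\in Z$. By (8), $z$ is unique. This constructible set of $t$ maps onto $E(M')$, so it has dimension $l-1$ and is dense.

The conditions $z_1=1$ and $\operatorname{col}M(z)\subseteq\operatorname{col}M'(t)$ are linear equations in $z$, with coefficients polynomial in $t$. On this dense set they have a unique solution. By Cramer's rule, $z$ is generically a rational function of $t$. This function is dominant, since removing a proper subvariety of the $t$'s removes a subset of $E(M')$ of dimension at most $l-2$.

Homogenize it to a map $z(t)$ with coprime homogeneous coordinates of degree $d\ge1$. Its Jacobian determinant $J$ is nonzero and has degree $l(d-1)$.

*Step 5: the change of variables is linear.* The maximal minors of $M(z(t))$ have degree $rd$. As a vector, they are proportional to the maximal minors of $M'(t)$, which have degree $r$. Their greatest common divisor $\Delta$ therefore has degree at least $r(d-1)$. Lemma 6 gives
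$$r(m-r)(d-1)\le l(d-1).$$
Since $r(m-r)>l$, we conclude that $d=1$. Thus $z(t)=Gt$ for an invertible matrix $G$, and $\Delta$ is constant.

Write $M'(t)=M(Gt)Q(t)$, with $Q$ rational and homogeneous of degree zero. By Cramer's rule, multiplying $Q$ by any maximal minor of $M(Gt)$ gives a polynomial matrix. These minors have no common factor. Hence $Q$ is polynomial, and so constant. It is invertible because $M'$ has generic rank $r$.

*Step 6: conclusion.* Comparing first rows gives $t_1e_1^\top=(Gt)_1e_1^\top Q$. Rescale $G$ and $Q$ so that both have first row $e_1^\top$. Condition (8) then gives $Gg'(a)=g(a)$, and hence
$$M'(g'(a))=M(g(a))Q\qquad\text{for every }a.$$
These identities force $l'=l$ and show that $G$ and $Q$ are real. Change the competitor's bases to $Gg'$ and $Qf'$. Both systems now have the same $g$ and the same injective maps $M(g(a))$.

Choose a bounded vector function $\theta$ whose integral is injective on $\mathcal L$. Then $\mathbb E[\theta(s')\mid x,a]$ is the same injective linear image of the state embedding in both systems. Applying a left inverse for each of the finitely many actions gives a common bounded $F(a,s')$. Lemma 3 finishes the proof. ∎

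**Proof of Theorem 4(b).** Small changes of $(M,f,g)$ that preserve (3) and $f_1=g_1=1$ give positive stochastic kernels. Since $\xi>0$, it suffices to change $p$ while preserving every $p(\cdot|s,\bar\pi(s))$.

*Case 1: $m<r$.* Fix $s$ and take a nonzero $u\in\ker M(g(\bar\pi(s)))$. The first row gives $u_1=0$. Replace $f(s)$ by $f(s)+\epsilon u$. The logged transition is unchanged. Some other transition changes, since otherwise every $M(g(a))$ would annihilate $u$ and the state rank would be below $r$.

Now let $m\ge r$. Consider $z\mapsto\operatorname{col}M(z)$, from the real affine space $\{z_1=1\}$ to the Grassmannian of dimension $r(m-r)\le l-1$. Outside a null set of parameters, every $M(g(a))$ has rank $r$, and the differential has its maximal rank $k$ near every $g(a)$.

*Case 2: $k<l-1$.* Fix an action $a_0$. The constant rank theorem gives $z\ne g(a_0)$, arbitrarily close to $g(a_0)$, with the same column space. Replace $g(a_0)$ by $z$. For each state using $a_0$, define $f'(s)$ by
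$$M(z)f'(s)=M(g(a_0))f(s).$$
Then $f'(s)$ is close to $f(s)$ and has first coordinate one. All logged transitions are preserved.

The embeddings of states using any other action are unchanged, and they span $\mathbb R^r$. If the whole kernel were unchanged, we would have $M(z-g(a_0))=0$. This would make the action rank less than $l$.

*Case 3: $k=l-1$.* Then $l-1=r(m-r)$, and the map is a local diffeomorphism at each $g(a)$. By the implicit function theorem, every core $M'$ near $M$ admits nearby $g'(a)$ with the same column spaces. Choose $f'(s)$ to preserve the logged transitions, as in Case 2.

Suppose the whole kernel is unchanged. Its state and action ranks are exactly $r$ and $l$, so $f'=Qf$ and $g'=Gg$ for invertible matrices with first row $e_1^\top$. Consequently $M'(Gz)Q=M(z)$. Such cores $M'$ form a family of dimension at most $r(r-1)+l(l-1)$. However,
$$(m-1)rl-r(r-1)-l(l-1)=(l-1)r(r-1)>0.$$
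Almost every nearby core therefore gives a different kernel with the same log law. ∎
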